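# When does unimodality improve on the empirical probability mass function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a probability mass function (pmf) is known only to be unimodal. Can the expected squared $\ell_2$ error of the empirical pmf be lowered at some unimodal distributions without being raised at any other? On a sample space with at least three points, we show that this is possible exactly when $n\ge5$ if the support is unknown, and exactly when $n\ge3$ if it is known. The first threshold comes from a cubature problem on the triangle. The unimodal maximum likelihood estimator (MLE) of Balabdaoui and Jankowski does not provide the improvement: on an infinite sample space, and with their rule for ties, it is worse than the empirical pmf at some unimodal distribution for every $n\ge5$. We construct an estimator, not necessarily unimodal itself, that is strictly better than the empirical pmf for every $n\ge5$ and every unimodal pmf with at least three support points. Under the logarithmic moment condition that gives the MLE its limit law, its asymptotic risk is at most that of the MLE, and is strictly smaller when the modal region has three or more points.

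## 1 Introduction

For some shape constraints, the gain over the empirical pmf comes with a guarantee. Jankowski and Wellner (2009) showed that the Grenander estimator of a decreasing pmf is at least as close to the truth as the empirical pmf, for every sample. Durot et al. (2013) proved the same for least squares estimation of a convex pmf, and Pastukhov (2021) for stacked estimators of a decreasing pmf. In each case the model is convex.

Unimodal pmfs with unknown mode do not form a convex set. Balabdaoui and Jankowski (2016), henceforth BJ, studied their MLE without assuming that the support is known. They proved that, at a fixed pmf, its limiting error is no larger than that of the empirical pmf, and they observed gains in simulations. For unimodal regression, Chatterjee and Lafferty (2019) and Bellec (2018) obtained adaptive risk bounds. Neither pointwise limits nor bounds up to constants tell us whether the constraint can be used, at a given sample size, without doing harm somewhere in the model.

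This is a question of admissibility. Without constraints, the empirical pmf is admissible for every $n$ (Alam, 1979; Brown, 1981). Sackrowitz and Strawderman (1974) studied admissibility under a known order, and Skibinsky and Rukhin (1989) connected binomial admissibility with moment problems. We are not aware of a corresponding result for unimodality. We determine the sample sizes at which an improvement exists, and we show that it can be had without giving up the asymptotic gains of the MLE.

Section 2 sets out the problem, and Section 3 treats the MLE. Section 4 gives the admissibility thresholds, and Section 5 constructs the improved estimator. The proofs are collected in the Appendices.

## 2 Unimodal pmfs and their risk

### 2.1 Unknown and known support

Fix $\mathcal X\subseteq\mathbb R$ with at least three points. A pmf $p$ on $\mathcal X$ is *unimodal* if

$$p(s')\ \ge\ \min\{p(s),p(s'')\}\tag{2.1}$$

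for all $s<s'<s''$ in its support. Let $\mathcal U$ be the class of these pmfs. This is the model of BJ with unknown support. The *modal region* $\mathcal M$ is the finite set on which $p$ is largest.

For the model with known support, we assume that finitely many points of $\mathcal X$ lie between any two. We let $\mathcal U^*\subset\mathcal U$ consist of the pmfs satisfying (2.1) for all $s<s'<s''$ in $\mathcal X$. Members of $\mathcal U^*$ may vanish toward either end, but have no holes.

Let $X_1,\dots,X_n$ be independent with pmf $p$, and let $S_n$ be the set of observed values. Writing $e_s$ for the point mass at $s$, the empirical pmf is $\bar p_n=n^{-1}\sum_ie_{X_i}$. An estimator $\delta$ takes values in $\ell_2(\mathcal X)$ and has risk

$$R_n(\delta,p)=E\|\delta-p\|^2 .$$

It *dominates* $\bar p_n$ on a class if its risk there is never larger and is somewhere smaller. If no estimator does so, $\bar p_n$ is *admissible* on that class.

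No improvement is possible sample by sample. For $s\in S_n$, the point mass $e_s$ is a limit of unimodal pmfs under which the sample can occur. Such an improvement would therefore require $\|\delta-e_s\|^2\le\|\bar p_n-e_s\|^2$ for all $s\in S_n$. Averaging with weights $\bar p_n(s)$ gives $\delta=\bar p_n$.

### 2.2 The MLE and its limit

Let iso, anti and uni denote least squares projection onto the nondecreasing, nonincreasing and unimodal vectors. The MLE $\hat p_n$ maximizes the likelihood over unimodal pmfs with support $S_n$. By BJ (Proposition 2.3), it is obtained by splitting $S_n$ in two, applying iso to $\bar p_n$ on the left and anti on the right, and choosing the split with the largest likelihood. The maximizer for a given split is unique. Ties between splits are resolved in favour of the smallest mode (BJ, Remark 2.4).

Let $\mathbb W$ be centred Gaussian with covariance $\Sigma=\operatorname{diag}(p)-pp^{\mathsf T}$. Divide the support of $p$ into maximal stretches on which $p$ is constant. The operator $\varphi$ applies iso on each stretch to the left of $\mathcal M$, uni on $\mathcal M$, and anti on each stretch to its right. Enumerate the support in increasing order as $(s_i)$. BJ (Theorem 5.1) show that if $p\in\mathcal U$ and

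$$\sum_{i\ne0}p(s_i)\log|i|<\infty,\tag{2.2}$$

then $\sqrt n(\hat p_n-p)\Rightarrow\varphi[\mathbb W]$ in $\ell_2$. By Fatou's lemma, it follows that

$$\liminf_n\ nR_n(\hat p_n,p)\ \ge\ E\|\varphi[\mathbb W]\|^2.\tag{2.3}$$

## 3 Finite sample risk of the MLE

The smallest pattern of counts that violates (2.1) is $(2,1,2)$. Hence $\hat p_n=\bar p_n$ for $n\le4$. At every larger sample size, the MLE can be the worse of the two.

**Theorem 3.1.** *Suppose that $\mathcal X$ is infinite. For each $n\ge5$ there is a finitely supported $p\in\mathcal U$ such that $R_n(\hat p_n,p)>R_n(\bar p_n,p)$.*

The example has one atom of mass $1/n$ and many much smaller ones, and it makes use of the rule for ties. When $n=5$, neither a different rule nor a different fitting criterion would help.

**Proposition 3.2.** *For $n=5$, every estimator with values in $\mathcal U$ has larger risk than $\bar p_5$ at some $p\in\mathcal U$.*

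We do not know whether a different rule for ties makes the MLE dominate $\bar p_n$ for large $n$.

## 4 Admissibility of the empirical pmf

### 4.1 A cubature criterion

Call a class $\mathcal P$ *closed under conditioning* if $p(\cdot\mid A)\in\mathcal P$ whenever $p\in\mathcal P$ and $A$ is a nonempty finite subset of its support. The class $\mathcal U$ has this property, because (2.1) survives the deletion of support points. The class $\mathcal U^*$ does not.

For finite $A$, let $\Delta_A$ be the simplex of pmfs on $A$. Let $\mathcal P_A\subseteq\Delta_A$ be the closure of the set of members of $\mathcal P$ whose support is exactly $A$.

**Proposition 4.1.** *Let $\mathcal P$ be closed under conditioning. Then $\bar p_n$ is admissible on $\mathcal P$ if and only if, for every $A$ with $|A|\le n$ and $\mathcal P_A\ne\emptyset$, some probability measure on $\mathcal P_A$ has the same moments as the uniform distribution on $\Delta_A$ up to degree $n+1-|A|$.*

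Sufficiency is a version of the stepwise Bayes argument (Hsuan, 1979; Brown, 1981). For necessity, we turn a polynomial that obstructs the moment problem into a dominating estimator.

### 4.2 The two thresholds

For $\mathcal P=\mathcal U$ and $|A|=3$, the criterion asks for a positive cubature rule on the triangle whose nodes $(x,y,z)$ satisfy $y\ge\min(x,z)$. Such a rule exists in degree two but not in degree three. This accounts for the first part of the next result.

**Theorem 4.2.**

1. *The empirical pmf is admissible on $\mathcal U$ if and only if $n\le4$.*
2. *It is admissible on $\mathcal U^*$ if and only if $n\le2$.*

The improvement on $\mathcal U$ is explicit. Suppose that $X_1,\dots,X_5$ take exactly three distinct values, with counts $N$ read from left to right. Define $\ell_N\in\mathbb R^{S_5}$ by the table below, and by reflection for the two remaining patterns.

| $N$ | $(3,1,1)$ | $(2,2,1)$ | $(1,3,1)$ | $(2,1,2)$ |
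|---|---|---|---|---|
| $\ell_N$ | $(1,60,-63)$ | $(80,-54,-52)$ | $(-30,20,-30)$ | $(-65,260,-65)$ |

With $\binom5N$ the multinomial coefficient, put

$$p_n^\circ=\bar p_n+\frac{5\cdot10^{-4}}n\left\{\binom5N^{-1}\ell_N-1_{S_5}\right\}.$$

If $|S_5|\neq3$, put $p_n^\circ=\bar p_n$. Let $T(p)=P(|S_5|=3)$, which is positive exactly when $p$ has at least three support points.

**Proposition 4.3.** *For all $n\ge5$ and $p\in\mathcal U$,*

$$R_n(p_n^\circ,p)\le R_n(\bar p_n,p)-7\cdot10^{-6}\,T(p)/n^2 .$$

## 5 An estimator that improves on both

The gain in Proposition 4.3 is minute. However, it is only polynomially small in $n$, so it can pay for the errors of much larger corrections.

### 5.1 Definition

Let $\eta=1/\log n$, and let $y$ be a nonnegative function on $\mathcal X$ with total mass at most one. For a finite set $M$ with $k=|M|\ge3$, let $\mu$ be the average of $y$ over $M$, and let $u=(y-\mu)1_M$. The weight

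$$\psi_M(y)=\min\left\{1,\ \Big(\frac{\mu-\sup_{s\notin M}y(s)}\eta-1\Big)_+,\ \Big(2-\frac{\|u\|}{\eta^2}\Big)_+\right\}$$

measures how closely $M$ resembles a flat modal region. An empty supremum is taken to be zero.

If $M=\{s_1<s_2<s_3\}$, write

$$a(y)=y(s_1)-y(s_2),\qquad b(y)=y(s_3)-y(s_2),\qquad m(y)=\min\{a(y),b(y)\}_+ .$$

Define a correction supported on $M$ by

$$V_M(y)=\begin{cases}\tfrac13\,\psi_M(y)^3\,m(y)\,(-1,2,-1),&k=3,\\[2pt]-\psi_M(y)^3\,f(n\|u\|^2/\mu)\,u,&k\ge4,\end{cases}
\qquad f(t)=\frac{k-3}{(1+t)(1+\eta t)^{1/8}},$$

with $V_M=0$ when $\psi_M=0$. The first line fills a valley. The second is a damped form of the shrinkage of James and Stein (1961). Put $V=\sum_MV_M$ and

$$p_n^\dagger=\eta\,p_n^\circ+(1-\eta)\{\bar p_n+V(\bar p_n)\}.$$

Next, let $I_n$ be the set of $s\in S_n$ for which there are observed points $s\le s'<s''$ with $\bar p_n(s'')>\bar p_n(s')+\eta$. Define $D_n$ in the same way, with the order of $\mathcal X$ reversed. Let $\mathcal E$ be the event that some five of the observations take exactly three distinct values.

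On $\mathcal E$, obtain $\tilde p_n$ from $p_n^\dagger$ by applying iso on $I_n$ and then anti on $D_n$. Off $\mathcal E$, put $\tilde p_n=\bar p_n$. We use this definition for $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. For $5\le n<n_0$ we put $\tilde p_n=p_n^\circ$.

### 5.2 Finite sample and asymptotic risk

**Theorem 5.1.** *Let $p\in\mathcal U$.*

1. *For every $n\ge5$,*
$$R_n(\tilde p_n,p)\le R_n(\bar p_n,p)-\frac{3\cdot10^{-6}\,T(p)}{n^2\log n}.$$
2. *We have*
$$\limsup_n\ nR_n(\tilde p_n,p)\le E\|\varphi[\mathbb W]\|^2,$$
*with strict inequality if $|\mathcal M|\ge3$.*

Combining this with (2.3) gives the comparison with the MLE.

**Corollary 5.2.** *If $p\in\mathcal U$ satisfies (2.2), then $\limsup_n nR_n(\tilde p_n,p)\le\liminf_n nR_n(\hat p_n,p)$, strictly if $|\mathcal M|\ge3$.*

For example, let $p$ be uniform on $k\ge4$ points, and write $h_j=\sum_{i\le j}1/i$. The limit of $nR_n$ is $(k-1)/k$ for $\bar p_n$. The proof shows that its lower limit is at least $(h_{\lfloor k/2\rfloor}+h_{\lceil k/2\rceil}-1)/k$ for $\hat p_n$, and that its upper limit is at most $2/k$ for $\tilde p_n$.

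The construction is meant to show that the two guarantees are compatible. We have not evaluated $n_0$ or tuned the estimator for practical use.

**Remark 5.3.** Our dominating estimators can be made to take values in the set of pmfs. First project onto the $\ell_2$ closure of this convex set, which does not increase the loss. Then, on $\{\delta\ne\bar p_n\}$, choose a pmf within distance $\varepsilon_n$. This costs at most $3\varepsilon_nP(\delta\ne\bar p_n)$. In each construction the gain is at least $c_nP(\delta\neq\bar p_n)$, with $c_n>0$ independent of $p$; for $\tilde p_n$, use $P(\mathcal E)\le n^5T(p)$. A small enough $\varepsilon_n$ therefore preserves both domination and the asymptotic bound.

# Appendices

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 3.1

Choose $d+1$ points of $\mathcal X$. Give the rightmost point mass $1/n$, and spread the remaining mass equally over the other $d$. We keep $n$ fixed and let $d\to\infty$.

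Let $J\sim\operatorname{Bin}(n,1/n)$ be the count at the rightmost point. If the other observations are distinct, $\bar p_n$ is unimodal. Given $J=j$, they contain exactly one tied pair with probability $\binom{n-j}2/d+O(d^{-2})$, and more than one with probability $O(d^{-2})$.

Suppose there is exactly one tied pair. If $j\le1$, then $\bar p_n$ is again unimodal. If $j\ge2$, the counts are

$$N=(1,\dots,1,\underbrace{2,1,\dots,1}_{L},j),$$

where $L$ is uniform on $\{1,\dots,n-j-1\}$. The counts are unimodal when $L=1$, so let $L\ge2$.

A likelihood maximizer consists of block averages of $N/n$. Its highest block has average count greater than one, so it has a mode at the tied pair or at the last point. By uniqueness for a given split, there are only two candidates:

- (a) average the block $(2,1,\dots,1)$ of length $L$;
- (b) average the block $(1,\dots,1,j)$ of length $L$.

Up to a common constant, their log-likelihoods are

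$$(L+1)\log(1+1/L)+j\log j\qquad\text{and}\qquad2\log2+(L+j-1)\log\{1+(j-1)/L\}.$$

These agree at $j=2$. For $j\ge 2$, their difference has derivative $\log j-\log\{1+(j-1)/L\}>0$. The MLE is therefore (a) when $j\ge3$, and is (b), which has the smaller mode, when $j=2$.

With $r=N-n\hat p_n$ we have $\langle r,\hat p_n\rangle=0$, and hence

$$n^2\{\|\hat p_n-p\|^2-\|\bar p_n-p\|^2\}=-\|r\|^2+2n\langle r,p\rangle .$$

This equals $-(1-1/L)$ when $j\ge3$, and $1-1/L+O(1/d)$ when $j=2$. Consequently

$$\lim_{d\to\infty}dn^2\{R_n(\hat p_n,p)-R_n(\bar p_n,p)\}=c_2P(J=2)-\sum_{j=3}^nc_jP(J=j),$$

where $c_j=\frac{n-j}2\sum_{L=1}^{n-j-1}(1-1/L)$. The $c_j$ are nonincreasing, and $c_2>0$ because $n\ge5$. For $2\le j\le n$,

$$\frac{P(J=j+1)}{P(J=j)}=\frac{n-j}{(j+1)(n-1)}\le\frac13 .$$

The limit is thus at least $c_2P(J=2)/2>0$. □

### A.2 A perturbation lemma

Fix a finite set $A$. In the rest of Appendix A, sums over $N$ run over count vectors with total $n$ and support exactly $A$. We write $p^{N-1}=\prod_{s\in A}p(s)^{N(s)-1}$.

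**Lemma A.1.** *Let $\ell_N\in\mathbb R^A$ satisfy $\langle\ell_N,N\rangle=0$. Put $v_N=\binom nN^{-1}\ell_N-1_A$ and $K=\max_N\|v_N\|^2$. For a pmf $p$ that is positive on $A$, let*

$$\sigma=\sum_{s\in A}p(s),\qquad Q=\sum_Np^{N-1}\langle\ell_N,p\rangle,\qquad H=\sum_N\binom nNp^{N-1}.$$

*If $Q+(1-\sigma)H\ge cH$, then adding $\varepsilon v_N$ to $\bar p_n$ on samples with counts $N$, where $\varepsilon>0$, changes the risk at $p$ by at most $(K\varepsilon^2-2c\varepsilon)P(S_n=A)$.*

*Proof.* The change is $\sum_N\binom nNp^N\{\varepsilon^2\|v_N\|^2+2\varepsilon\langle v_N,N/n-p\rangle\}$. Now use

$$\langle v_N,N/n-p\rangle=-\binom nN^{-1}\langle\ell_N,p\rangle-(1-\sigma)$$

and $P(S_n=A)=H\prod_{s\in A}p(s)$. □

If $p$ is not positive on $A$, the risk is unchanged.

An improvement at one sample size carries over to all larger ones. If $\delta_j$ uses only $X_1,\dots,X_j$, then independence of the remaining observations gives

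$$R_n\big(\bar p_n+\tfrac jn(\delta_j-\bar p_j),\,p\big)-R_n(\bar p_n,p)=\frac{j^2}{n^2}\{R_j(\delta_j,p)-R_j(\bar p_j,p)\}.\tag{A.1}$$

### A.3 Proofs from Section 4

*Proof of Proposition 4.1.* Assume that the measures exist, and that the risk of $\delta$ nowhere exceeds that of $\bar p_n$. Put $v=\delta-\bar p_n$. We show by induction on $|A|$ that $v=0$ on $\{S_n=A\}$ whenever $\mathcal P_A\ne\emptyset$. By closure under conditioning, this covers all samples that can occur.

Suppose the claim holds for the proper subsets of $A$. Let $E_N$ denote the average over ordered samples with counts $N$. Take $q\in\mathcal P$ with support $A$, and divide the risk difference by $\prod_{s\in A}q(s)$. This gives

$$\sum_N\binom nNq^{N-1}E_N\big[\|v\|^2+2\langle v,N/n-q\rangle\big]\le0.\tag{A.2}$$

The left side is a polynomial of degree at most $r=n+1-|A|$, and the inequality extends to $\mathcal P_A$ by continuity. By the moment assumption, its integral over $\Delta_A$ is nonpositive. The Dirichlet law with parameter $N$ has mean $N/n$, so the inner products integrate to zero. Hence $E_N\|v\|^2=0$ for each $N$.

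Conversely, suppose that no suitable measure exists for some $A$. Separate the uniform moment vector from the compact convex hull of $\{(q^\alpha)_{|\alpha|=r}:q\in\mathcal P_A\}$. This yields a homogeneous polynomial $Q$ of degree $r$ that has integral zero over $\Delta_A$ and satisfies $Q\ge1$ on $\mathcal P_A$.

We claim that $Q$ has the form in Lemma A.1. Let $\Lambda$ be a linear functional on homogeneous polynomials of degree $r$ that annihilates all those of that form. For each $N$, the vector $(\Lambda(q^{N-1}q(s)))_{s\in A}$ is then proportional to $N$. Thus $\Lambda(q^\alpha)/\alpha!$ is unchanged when one unit of $\alpha$ is moved between coordinates, and so it is constant. It follows that $\Lambda$ is a multiple of the integral over $\Delta_A$. Hence $\Lambda(Q)=0$, which proves the claim.

If $p\in\mathcal P$ is positive on $A$, closure under conditioning gives $Q\ge\sigma^r$. Also $H\le|A|^n\sigma^{r-1}$. Lemma A.1 applies with $c=|A|^{-n}$, and a small $\varepsilon$ gives a dominating estimator. □

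*Proof of Proposition 4.3.* Take $n=5$. Let $A$ consist of three support points, with masses $x,y,z$ from left to right, so that $y\ge\min(x,z)$. The table gives

$$\begin{aligned}Q&=x^3+z^3+20y^3+140y(x^2+z^2)-84y^2(x+z)-128xz(x+z)+156xyz\\&=x^3+y^3+z^3+4xyz+Q_0,\end{aligned}$$

where

$$Q_0=3y(7y-2x-2z)^2-128(x-y)(z-y)(x+y+z).$$

We claim that $Q_0\ge0$. This is clear if $(x-y)(z-y)\le0$. Otherwise $y>\max(x,z)$. By homogeneity we may take $x+y+z=1$. Then $y>1/3$ and $(y-x)(y-z)\le(3y-1)^2/4$, so

$$Q_0\ge3y(9y-2)^2-32(3y-1)^2=(3y-2)^2(27y-8)\ge0 .$$

Therefore $Q\ge x^3+y^3+z^3\ge\sigma^3/9$. Moreover,

$$H=20(x^2+y^2+z^2)+30(xy+yz+xz)\le20\sigma^2 .$$

Lemma A.1 thus applies with $c=1/180$, and the table gives $K\le80$. With $\varepsilon=10^{-4}$, the risk falls by at least $3\cdot10^{-7}P(S_5=A)$. Sum over the disjoint events $\{S_5=A\}$ and apply (A.1). □

*Proof of Theorem 4.2.* Consider $\mathcal U$ first. Proposition 4.3 settles $n\ge5$. For $n\le4$ we apply Proposition 4.1.

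- If $|A|\le2$, then $\mathcal U_A=\Delta_A$, and the uniform distribution itself can be used.
- If $|A|=3$, let $\nu$ be uniform on the three permutations of $(2/3,1/6,1/6)$, the rule of Hammer and Stroud (1956). All three nodes are unimodal. Its moments $Ex=1/3$, $Ex^2=1/6$ and $Exy=1/12$ match the uniform ones.
- If $|A|=4$, only degree one is needed, and the centroid suffices.

Now consider $\mathcal U^*$ with $n=3$. Choose $s<s'<s''$ in $\mathcal X$, and put $A=\{s,s''\}$, $x=p(s)$ and $z=p(s'')$. Take $\ell_{(2,1)}=\frac37(1,-2)$ and $\ell_{(1,2)}=\frac37(-2,1)$. Then $Q=\frac37(\sigma^2-6xz)$ and $H=3\sigma$. Since

$$xz\le\sigma\min(x,z)\le\sigma p(s')\le\sigma(1-\sigma),$$

we obtain $Q+(1-\sigma)H\ge H/7$. Lemma A.1 and (A.1) give inadmissibility for all $n\ge3$.

Finally, let $n\le2$, and suppose that the risk of $\delta=\bar p_n+v$ nowhere exceeds that of $\bar p_n$ on $\mathcal U^*$. The point masses force $v=0$ when $|S_n|=1$. For samples $\{s<s'\}$, we use induction on the number of points of $\mathcal X$ between $s$ and $s'$.

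Let $p$ put mass $\varepsilon$ on each point of $\mathcal X\cap[s,s')$ and the remaining mass on $s'$. By the induction hypothesis, only the counts $N=e_s+e_{s'}$ contribute to the risk difference. Dividing by their probability and letting $\varepsilon\downarrow0$ gives

$$E_N\big[\|v\|^2+2\langle v,N/2-e_{s'}\rangle\big]\le0 .$$

The same holds with $e_s$ in place of $e_{s'}$. Adding the two inequalities gives $v=0$. □

### A.4 Proof of Proposition 3.2

Suppose that $\delta=\bar p_5+v$ takes values in $\mathcal U$ and that its risk nowhere exceeds that of $\bar p_5$. The induction in the proof of Proposition 4.1 shows that $v=0$ when $|S_5|\le2$. Hence (A.2) holds for $|A|=3$. Integrating it against the three-point rule $\nu$ gives

$$\sum_Nw_NE_N\|v-b_N\|^2\le\sum_Nw_N\|b_N\|^2,\tag{A.3}$$

where

$$w_N=\binom5N\int q^{N-1}d\nu,\qquad b_N=\frac{\int q^{N-1}q\,d\nu}{\int q^{N-1}d\nu}-\frac N5 .$$

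The third moments of $\nu$ are $Ex^3=22/216$, $Ex^2y=7/216$ and $Exyz=4/216$. Hence $(w_N,\|b_N\|^2)$ equals $(10/3,\,1/5400)$ for permutations of $(3,1,1)$, and $(5/2,\,1/1350)$ for permutations of $(2,2,1)$. The right side of (A.3) is therefore $1/135$.

When $N=(2,1,2)$, the middle value of $\delta$ is either zero or at least as large as one of the outer values. In both cases $\|v\|\ge50^{-1/2}$. The left side of (A.3) is thus at least $\frac52(50^{-1/2}-1350^{-1/2})^2>1/40$, a contradiction. □

## B Proof of Theorem 5.1

In Sections B.1–B.3, $n$ is larger than an absolute constant, and all estimates are uniform in $\mathcal X$ and $p$. We write $O^*(x)$ for a quantity whose norm is at most $C(\log n)^Cx$, with $C$ absolute.

### B.1 Preliminary bounds

Let $G=\{\|\bar p_n-p\|\le n^{-2/5}\}$.

**Lemma B.1.** *We have $P(G^c)\le e^{-n^{1/5}/2}$ and $P(\mathcal E\cap G^c)\le n^5T(p)e^{-n^{1/5}/2}$.*

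*Proof.* We have $E\|\bar p_n-p\|\le n^{-1/2}$, and changing one observation changes this norm by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) gives

$$P(\sqrt n\|\bar p_n-p\|>1+x)\le e^{-x^2},\qquad x\ge0,\tag{B.1}$$

and the first bound follows.

For the second, take a union bound over sets of five indices. The chosen observations take exactly three values with probability $T(p)$. On $G^c$, the empirical pmf of the other $n-5$ observations is at distance at least $n^{-2/5}-5\sqrt2/n$ from $p$. Apply independence and (B.1). □

The function $\psi_M$ is $\eta^{-2}$-Lipschitz. If $\psi_M(y)>0$, then $\mu>\eta$, $k<1/\eta$ and $\|u\|<2\eta^2$. Moreover, for every $q$ with $\|q-y\|\le\eta^2$,

$$M=\{s:q(s)>\max q-\eta/2\}.\tag{B.2}$$

Taking $q=y$ shows that at most one term of $V(y)$ is nonzero. It follows that $\|V(y)\|\le1$. Also $V(\bar p_n)=0$ off $\mathcal E$, since $\psi_M(\bar p_n)>0$ requires three points with counts of at least two.

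### B.2 The cost of the modal correction

**Lemma B.2.** *For all $p\in\mathcal U$,*

$$E\big[\|V(\bar p_n)\|^2+2\langle V(\bar p_n),\bar p_n-p\rangle\big]\le T(p)\,n^{-21/10}.$$

*Proof.* By (B.2), at most one set $M$ has $\psi_M(y)>0$ for some $y$ within distance $n^{-2/5}$ of $p$. If there is none, the integrand is bounded and vanishes outside $\mathcal E\cap G^c$, so Lemma B.1 applies.

Otherwise, fix this $M$. Let $\theta$ be the average of $p$ over $M$. Let $\Pi$ be the orthogonal projection onto the functions that are supported on $M$ and sum to zero, so that $u=\Pi y$. Then

$$\theta\ge\eta/2,\qquad\|\Pi p\|\le3\eta^2,\qquad p(s)=\theta\{1+O(\eta)\}\ \text{ for }s\in M .$$

In particular $T(p)\ge(\eta/3)^5$. Since $V(\bar p_n)=V_M(\bar p_n)$ on $G$, it suffices to prove

$$\mathcal D:=E\big[\|V_M(\bar p_n)\|^2+2\langle V_M(\bar p_n),\bar p_n-p\rangle\big]\le O^*(n^{-17/8}).\tag{B.3}$$

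We use a discrete analogue of the integration by parts of Stein (1981). Put $Y=n^{-1}\sum_{i<n}e_{X_i}$ and $y^s=y+e_s/n$. Exchangeability and $\sum_sp(s)(e_s-p)=0$ give, for any bounded vector field $\Phi$,

$$E\langle\Phi(\bar p_n),\bar p_n-p\rangle=E\sum_sp(s)\langle\Phi(Y^s)-\Phi(Y),e_s-p\rangle.\tag{B.4}$$

The event $\|Y-p\|>2n^{-2/5}$ is contained in $G^c$ and contributes negligibly. In pointwise estimates we may therefore assume $\|y-p\|\le2n^{-2/5}$. Write $\psi=\psi_M(y)$ and $\bar\psi=\psi+1/n$. The Lipschitz bound gives

$$\psi_M(y^s)^3-\psi^3=O^*(\bar\psi^2/n).\tag{B.5}$$

*Case $k\ge4$.* Put $t=n\|u\|^2/\mu$ and $\rho=\{(1+t)/n\}^{1/2}$. Then $\mu=\theta\{1+o(1)\}$, $\|u\|\le\rho$ and $n^{-1/2}\le\rho=O^*(1)$. From the definition of $f$,

$$tf\le k-3,\qquad0\le-f'\le\frac{9f}{8(1+t)},\qquad|f''|\le\frac{3f}{(1+t)^2},\qquad f=O^*\big((1+t)^{-9/8}\big).$$

Passing from $y$ to $y^s$ changes $u$ by $\Pi e_s/n$ and $\mu$ by at most $1/n$. It therefore changes $t$ by $2u(s)/\mu+O^*(\rho^2)$, which is $o(1+t)$. By Taylor's theorem, $f(t)$ changes by $2f'u(s)/\mu+O^*(f/n)$. Together with (B.5), this gives

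$$V_M(y^s)-V_M(y)=-\frac{\psi^3}n\Big\{f\,\Pi e_s+\frac{2nf'u(s)}\mu\,u\Big\}+O^*(\bar\psi^2f\rho/n).$$

Using $\psi_M^6\le\psi_M^3$ and $f^2\|u\|^2\le(k-3)f\mu/n$, we obtain in the same way

$$\|V_M(y^s)\|^2\le\psi^3(k-3)f\mu/n+O^*(\bar\psi^2f\rho/n).$$

By (B.4), $\mathcal D=E\,d(Y)$, where

$$d(y)=\sum_sp(s)\big\{\|V_M(y^s)\|^2+2\langle V_M(y^s)-V_M(y),e_s-p\rangle\big\}.$$

The two preceding estimates show that

$$n\,d(y)\le\psi^3\Big\{(k-3)f\mu-2f\operatorname{tr}(\Pi\Sigma)-\frac{4nf'}\mu\langle u,\Sigma u\rangle\Big\}+O^*(\bar\psi^2f\rho).$$

For $w$ in the range of $\Pi$,

$$\langle w,\Sigma w\rangle=\sum_sp(s)w(s)^2-\langle\Pi p,w\rangle^2=\mu\{1+o(1)\}\|w\|^2 .$$

The factor multiplying $\psi^3$ is thus at most

$$f\mu\{(k-3)-2(k-1)+9/2+k\cdot o(1)\}\le-f\mu/4\le-f\eta/12 .$$

Young's inequality and $1/n\le\rho$ now give

$$n\,d(y)\le f\{-\eta\psi^3/12+O^*(\bar\psi^2\rho)\}\le O^*(f\rho^3)=O^*(n^{-9/8}\rho^{3/4})=O^*(n^{-9/8}).$$

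This proves (B.3) for $k\ge4$.

*Case $k=3$.* Put $\alpha=a(p)$ and $\beta=b(p)$. By unimodality, one of them is nonpositive, and by symmetry we may assume $\alpha\le0$. Let $F=\psi_M^3m$. Wherever $F>0$ we have $F\le a\le a-\alpha$. Hence

$$\|V_M(y)\|^2+2\langle V_M(y),y-p\rangle=\tfrac23F\{F-(a-\alpha)-(b-\beta)\}\le-\tfrac23F\,(b-\beta).$$

By (B.4), $\mathcal D\le-\frac23\Gamma$, where

$$\Gamma=E\sum_sp(s)\{F(Y^s)-F(Y)\}\{b(e_s)-\beta\}.$$

Let $B=\{a\ge0,\,b\ge0\}$ and $B^+=\{a>0,\,b>0\}$. The coordinates of a possible value $y$ of $Y$ are multiples of $1/n$, so $m(y)=m(y^s)=0$ off $B$. On $B$ we have $m(y^s)\le a(y)-\alpha+1/n=O(n^{-2/5})$. By (B.5),

$$F(y^s)-F(y)=\psi^3\{m(y^s)-m(y)\}+O^*(n^{-7/5}\bar\psi^2)1_B .$$

The quantity $n\{m(y^s)-m(y)\}$ equals $-1_{B^+}$ for $s=s_2$. It lies between $0$ and $1_B$ for $s=s_1,s_3$, and vanishes for all other $s$. The factors $b(e_s)-\beta$ for $s_1,s_2,s_3$ are $-\beta$, $-1-\beta$ and $1-\beta$, where $|\beta|\le5\eta^2$. With all expectations taken at $Y$, we get

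$$\begin{aligned}n\Gamma&\ge\tfrac\theta2E[\psi^31_{B^+}]-6\eta^2\theta E[\psi^31_B]-O^*(n^{-2/5})E[\bar\psi^21_B]-O(n^{-3})\\&\ge\tfrac\theta2E[\psi^31_{B^+}]-7\eta^2\theta E[\psi^31_B]-O^*(n^{-6/5}),\end{aligned}\tag{B.6}$$

where the second line uses Young's inequality.

The injection $y\mapsto y'=y+(e_{s_1}-e_{s_2})/n$ maps the possible values of $Y$ in $B\cap\{\psi>0\}$ into $B^+$. For such $y$,

$$\frac{P(Y=y')}{P(Y=y)}=\frac{p(s_1)}{p(s_2)}\cdot\frac{ny(s_2)}{ny(s_1)+1}\ge\frac12,\qquad\psi_M(y)^3\le4\psi_M(y')^3+O^*(n^{-3}).$$

Thus $E[\psi^31_B]\le8E[\psi^31_{B^+}]+O^*(n^{-3})$. Substituting in (B.6) gives $n\Gamma\ge-O^*(n^{-6/5})$. Hence $\mathcal D\le O^*(n^{-11/5})$, which implies (B.3). □

### B.3 Proof of part 1

For $n<n_0$, apply Proposition 4.3. For $n\ge n_0$, convexity of the loss, Proposition 4.3 and Lemma B.2 give

$$R_n(p_n^\dagger,p)-R_n(\bar p_n,p)\le T(p)\{-7\cdot10^{-6}\eta\,n^{-2}+n^{-21/10}\}.$$

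On $G$, the inequality $\bar p_n(s'')>\bar p_n(s')+\eta$ implies $p(s'')>p(s')$. If $s'<s''$, then (2.1) makes $p$ nondecreasing on its support up to $s'$. So on $G$, the pmf $p$ is nondecreasing on $I_n$ and, likewise, nonincreasing on $D_n$. Both final steps of the construction are then projections onto closed convex cones containing $p$, and neither increases the loss.

Off $\mathcal E$ we have $\tilde p_n=p_n^\dagger=\bar p_n$, and all losses are bounded by an absolute constant $C$. Therefore

$$R_n(\tilde p_n,p)\le R_n(p_n^\dagger,p)+C\,P(\mathcal E\cap G^c).$$

Lemma B.1 completes the proof, provided $n_0$ is large enough. □

### B.4 Proof of part 2

Now $p$ is fixed. If it has at most two support points, then $\tilde p_n=\bar p_n$ and $\varphi[\mathbb W]=\mathbb W$, and the claim is immediate. Otherwise $P(\mathcal E^c)\le(1-T(p))^{\lfloor n/5\rfloor}$, so we may work on $G\cap\mathcal E$. Put $k=|\mathcal M|$ and $\theta=\max p$, and define $\Pi$ using $M=\mathcal M$.

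*The limiting risk.* For large $n$, the sets $I_n$ and $D_n$ consist exactly of the observed points to the left and to the right of $\mathcal M$. By (B.2), $V(\bar p_n)=0$ if $k\le2$. If $k\ge3$, then $V(\bar p_n)=V_{\mathcal M}(\bar p_n)$ and $\psi_{\mathcal M}(\bar p_n)=1$. Write

$$U_n=\sqrt n(p_n^\dagger-p)=\sqrt n(\bar p_n-p)+(1-\eta)\sqrt n\,V(\bar p_n)+O(n^{-1/2}).$$

On any finite set, $U_n$ converges in law. The limit is $\mathbb W$ off $\mathcal M$ and $g(\mathbb W_{\mathcal M})$ on $\mathcal M$, where

$$g(w)=\begin{cases}w,&k\le2,\\ w+\frac13m(w)(-1,2,-1),&k=3,\\ w-(k-3)\,\Pi w/(1+\|\Pi w\|^2/\theta),&k\ge4.\end{cases}$$

Since $\|U_n\|\le C_k(1+\sqrt n\|\bar p_n-p\|)$ on our event, (B.1) shows that the squared norms are uniformly integrable there.

Let $A\supseteq\mathcal M$ be a finite union of consecutive stretches of constancy of $p$. For large $n$ we have $A\subseteq S_n$. Moreover, on each stretch in $A\cap I_n$, every value of $p_n^\dagger$ exceeds all values at points of $I_n$ to the left of that stretch. The isotonic regression on $I_n$ therefore splits into separate regressions on these stretches and on $I_n\setminus A$. On the stretches it commutes with subtracting the constant value of $p$. On $I_n\setminus A$ it does not increase the distance to $p$. The same holds on $D_n$.

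By continuity of iso and anti,

$$\limsup_n\ nR_n(\tilde p_n,p)\le E\|\varphi[\mathbb W]1_{\mathcal M^c}\|^2+E\|g(\mathbb W_{\mathcal M})\|^2+\sum_{s\notin A}p(s).$$

The last term can be made arbitrarily small. It remains to compare $g$ with uni on $\mathcal M$. They coincide when $k\le2$.

*The comparison for $k=3$.* The unimodal vectors form the cone $\{a\le0\}\cup\{b\le0\}$, so $\|\operatorname{uni}[w]\|^2=\|w\|^2-m^2/2$. On the other hand,

$$\|g(w)\|^2=\|w\|^2+\tfrac23m(m-a-b)\le\|w\|^2-\tfrac23m^2 .$$

Since $m(\mathbb W_{\mathcal M})>0$ with positive probability, the inequality between the expectations is strict.

*The comparison for $k\ge4$.* Both maps preserve the average and commute with adding constants. Also, $\Pi\mathbb W$ has the law of $\sqrt\theta\,\Pi Z$, where $Z$ is standard normal in $\mathbb R^k$. We compare the expected squared norms of the centred parts, divided by $\theta$.

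We use the classical identity $E\|\operatorname{iso}[(Z_1,\dots,Z_j)]\|^2=h_j$; see Jankowski and Wellner (2009, Proposition 4.5) for an equivalent form. The norm of $\operatorname{uni}[Z]$ is the largest norm among the split fits. Splitting in the middle gives

$$E\|\operatorname{uni}[\Pi Z]\|^2=E\|\operatorname{uni}[Z]\|^2-1>h_{\lfloor k/2\rfloor}+h_{\lceil k/2\rceil}-1\ge2 .$$

The first inequality is strict because the middle split is not optimal when $Z$ is strictly decreasing.

For $g$, put $t=\|\Pi Z\|^2$ and $a_j=E(1+t)^{-j}$. Gaussian integration by parts, applied to $x\mapsto x/(1+\|x\|^2)$ in dimension $k-1$, gives $(k-2)a_1+2a_2=1$. Hence

$$E\Big[t\Big(1-\frac{k-3}{1+t}\Big)^2\Big]=2-(k-3)\{(k-1)a_2-a_1\}.$$

If $a_1\ge1/(k-1)$, then $a_2\ge a_1^2$ shows that the braces are nonnegative. Otherwise $2a_2=1-(k-2)a_1>a_1$, with the same conclusion. The value for $g$ is therefore at most $2$, while the value for uni exceeds $2$. □
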